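Claude

*Autonomous unpublished manuscript*

**title:** A one-potential analysis of random sampling for primal-form maximal-margin classifiers

**Abstract.** Balcázar, Dai, and Watanabe [BDW, Theorem 1.2] showed that Clarkson's reweighting technique [Cla95] trains a support vector machine on $m$ separable examples in $\mathbb{R}^n$ within $6(n+1)\ln m$ iterations on average. In this note, we derive their theorem from one linear inequality that holds in every iteration, whether or not the sample is accepted. The proof needs no nondegeneracy assumption, and it lowers the constant from $6$ to $2/\ln 2<2.89$ for the same algorithm.

## 1. Preliminaries: the Maximal Margin Problem and Witness Sets

Let $\mathcal{X}$ consist of $m$ examples $\boldsymbol{x}_i\in\mathbb{R}^n$ with labels $y_i\in\{1,-1\}$. As in [BDW, Section 1], we consider the separable case: both labels occur, and some hyperplane strictly separates the two classes. (Throughout, $\delta=n+1$, and $\log$ has base 2.) In the formulation of Bennett and Bredensteiner [BB00], the training problem is as follows.

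**Max Margin (P1)**

$$
\begin{aligned}
\text{min.}\quad & f(\boldsymbol{h})=\tfrac12\|\boldsymbol{w}\|^2-(\theta_+-\theta_-)\quad\text{w.r.t. } \boldsymbol{h}=(\boldsymbol{w},\theta_+,\theta_-)\in\mathbb{R}^{n+2},\\
\text{s.t.}\quad & \boldsymbol{w}\cdot\boldsymbol{x}_i\ \ge\ \theta_+\quad\text{if } y_i=1,\\
& \boldsymbol{w}\cdot\boldsymbol{x}_i\ \le\ \theta_-\quad\text{if } y_i=-1.
\end{aligned}
$$

The constraints are linear and homogeneous, so we write the one for an example $e$ as $\boldsymbol{a}_e\cdot\boldsymbol{h}\ge0$.

We will restrict (P1) to nonempty finite multisets $\mathcal{R}$ of examples from $\mathcal{X}$. (Copies of an example always count as distinct elements.) Suppose that $\mathcal{R}$ has both labels. For fixed $\boldsymbol{w}$, the best $\theta_+$ is the minimum of $\boldsymbol{w}\cdot\boldsymbol{x}_i$ over the positive examples of $\mathcal{R}$, and the best $\theta_-$ is the maximum over the negative ones. What remains to be minimized is $\|\boldsymbol{w}\|^2/2$ plus a convex piecewise linear function. Hence there is exactly one solution, which we denote by $\boldsymbol{h}_{\mathcal{R}}$. An example $e$ is a *violator* of $\mathcal{R}$ if $\boldsymbol{a}_e\cdot\boldsymbol{h}_{\mathcal{R}}<0$.

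If $\mathcal{R}$ has only one label, then its problem is unbounded, and its violators are the examples with the other label. In both cases the violators are the examples whose addition changes the optimal value, which is the definition in [BDW]. Note that no element of $\mathcal{R}$ violates $\mathcal{R}$.

We use two textbook facts; see, e.g., [Ber95].

- *(KKT condition)* Consider a differentiable convex function $f$ under finitely many constraints $\boldsymbol{a}_e\cdot\boldsymbol{h}\ge0$. A feasible point $\boldsymbol{h}$ is a minimizer if and only if $\nabla f(\boldsymbol{h})$ is a nonnegative combination of those $\boldsymbol{a}_e$ with $\boldsymbol{a}_e\cdot\boldsymbol{h}=0$.
- *(Carathéodory's theorem)* A nonnegative combination of vectors in a $d$-dimensional linear space is a nonnegative combination of at most $d$ of them.

The following lemma is all the geometry that we need.

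**Lemma 1.1.** Every finite multiset $\mathcal{S}$ of examples from $\mathcal{X}$ has a *witness set* $\mathcal{B}(\mathcal{S})\subseteq\mathcal{S}$, with at most $\delta$ elements, such that any nonempty $\mathcal{R}\subseteq\mathcal{S}$ with a violator in $\mathcal{S}$ has a violator in $\mathcal{B}(\mathcal{S})$. If $\mathcal{S}$ has both labels, then so does $\mathcal{B}(\mathcal{S})$.

**Proof.** If $\mathcal{S}$ does not have both labels, take the empty set. Otherwise let $\boldsymbol{h}=\boldsymbol{h}_{\mathcal{S}}$. By separability, some feasible point has $\theta_+>\theta_-$. Its small positive multiples are feasible and have $f<0$, so $\boldsymbol{h}\ne\boldsymbol{0}$.

The vectors $\boldsymbol{a}_e$ in the KKT condition therefore lie in the $\delta$-dimensional space $\boldsymbol{h}^\perp$, and by Carathéodory's theorem at most $\delta$ of them are needed. Let $\mathcal{B}=\mathcal{B}(\mathcal{S})$ consist of the corresponding elements. By the KKT condition, $\boldsymbol{h}$ solves (P1) for $\mathcal{B}$ as well. In particular, $\mathcal{B}$ has both labels.

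Suppose that a nonempty $\mathcal{R}\subseteq\mathcal{S}$ has no violator in $\mathcal{B}$. Then $\mathcal{R}$ has both labels, and $\boldsymbol{h}_{\mathcal{R}}$ is feasible for $\mathcal{B}$. Also $f(\boldsymbol{h}_{\mathcal{R}})\le f(\boldsymbol{h})$, because $\mathcal{R}\subseteq\mathcal{S}$. Since the solution for $\mathcal{B}$ is unique, $\boldsymbol{h}_{\mathcal{R}}=\boldsymbol{h}$. Thus $\mathcal{R}$ has no violator in $\mathcal{S}$. □

This property of bases goes back to Clarkson [Cla95]; see [GMRS08] for an abstract form. It takes the place of two facts that [BDW] states without detailed proof, namely that (P1) is an LP-type problem and that its combinatorial dimension is $n+1$. From now on, we fix one witness set for each $\mathcal{S}$.

## 2. The Sampling Algorithm and a Potential View

Figure 1 restates the algorithm of [BDW]. It maintains a multiset $\mathcal{U}$, and the *weight* $u(e)$ of an example $e$ is its number of copies in $\mathcal{U}$. The output is the solution for $\mathcal{X}$, since it is optimal for some of the constraints and satisfies all of them. We assume that $m>r$. (Otherwise the sample is all of $\mathcal{X}$, and one iteration suffices.)

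```
procedure OptMargin
  U ← X;  r ← 6δ²;
  repeat
    R ← a uniformly random r-element subset of U;
    solve (P1) for R;
    V ← the elements of U that violate R;     % all copies included
    v ← |V| / |U|;
    if v ≤ 1/(3δ) then double the weight of each violating example;
  until V = ∅;
  return the solution for R;
end-procedure.
```

Figure 1: The Training Algorithm of Balcázar, Dai, and Watanabe

The idea is to measure, in bits, how rare the witnesses of $\mathcal{X}$ are in $\mathcal{U}$. Each iteration gains one bit, less a charge proportional to $v$, and the average charge is below half a bit.

**Theorem 2.1.** The number $T$ of iterations of OptMargin satisfies

$$
\mathrm{Exp}(T)\ \le\ 2\delta\log m\ <\ 6\delta\ln m.
$$

**Proof.** While the algorithm is running, define

$$
\Phi\ \stackrel{\text{def}}{=}\ \sum_{b\in\mathcal{B}(\mathcal{X})}\log\frac{|\mathcal{U}|}{u(b)},
$$

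and let $\Phi=0$ once it has stopped. Every term is nonnegative, and initially $\Phi\le\delta\log m$. We claim that in every iteration,

$$
\text{the decrease of }\Phi\ \ \ge\ \ 1-3\delta v. \tag{1}
$$

- If some weights are doubled, then by Lemma 1.1 at least one denominator $u(b)$ is doubled, while each numerator is multiplied by $1+v$. So the decrease is at least $1-\delta\log(1+v)\ge1-3\delta v$.
- If the if-condition fails, then the left side of (1) is zero and the right side is negative.
- If $\mathcal{V}=\emptyset$, then $\Phi$ falls to $0$. It was at least $1$, because $\mathcal{B}(\mathcal{X})$ contains two different examples and one of them has weight at most $|\mathcal{U}|/2$.

Next we average $v$, conditioning on everything that happened before the iteration. After $\mathcal{R}$ is drawn, imagine drawing one more element $e$ uniformly from $\mathcal{U}-\mathcal{R}$, and let $\mathcal{S}=\mathcal{R}\cup\{e\}$. If $e$ violates $\mathcal{R}$, then it is the only violator in $\mathcal{S}$, so $e\in\mathcal{B}(\mathcal{S})$ by Lemma 1.1. But given $\mathcal{S}$, each of its $r+1$ elements is equally likely to be $e$. Since $\mathcal{V}\subseteq\mathcal{U}-\mathcal{R}$, we have

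$$
\mathrm{Exp}(v)\ \le\ \Pr[\,e\in\mathcal{V}\,]\ \le\ \Pr[\,e\in\mathcal{B}(\mathcal{S})\,]\ \le\ \frac{\delta}{r+1}. \tag{2}
$$

With $r=6\delta^2$, the bounds (1) and (2) show that each executed iteration decreases $\Phi$ by at least $1/2$ on average. That is, writing $\Phi_t$ for the value after $t$ iterations (zero for $t\ge T$), we have

$$
\mathrm{Exp}(\Phi_{t-1})-\mathrm{Exp}(\Phi_t)\ \ge\ \tfrac12\Pr[\,T\ge t\,].
$$

Summing over $t\ge1$ and using $\Phi_t\ge0$, we obtain $\mathrm{Exp}(T)\le2\Phi_0\le2\delta\log m$. □

Let us compare this with the earlier proofs. The one in [BDW] follows Clarkson [Cla95]. It first introduces extremers and proves the Sampling Lemma of Gärtner and Welzl [GW01], in order to bound the expected number of violators. It then takes five more steps:

1. It bounds the total weight from above by an exponential in the number of successful iterations.
2. It bounds the weight of one example from below by another exponential, using the pigeonhole principle.
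3. It compares the two bounds to limit the number of successful iterations.
4. It applies Markov's inequality to bound the probability of success.
5. It passes from successful iterations to all iterations by a waiting time argument.

The same plan is used in [AKZ19], with $\varepsilon$-nets and a Chernoff bound as the probabilistic tools.

Here these five steps are replaced by (1) and a telescoping sum. Because (1) is linear in $v$ and also covers rejected samples, only the mean of $v$ matters. We never count the successful iterations or estimate the probability of success. Summing logarithms over the witnesses also makes it unnecessary to find one that is doubled often.

The individual tools are known. The bound (2) is the familiar consequence of the Sampling Lemma, and its derivation above is backwards analysis [Sei93], known for support vector machines as the leave-one-out argument [Vap98]. Up to normalization, $\Phi$ is a relative entropy, the potential used for multiplicative weights by Freund and Schapire [FS99]. The final summation is the additive drift argument; see [HY04]. The contribution of this note is to analyze the algorithm through (1), which to our knowledge has not been done before.

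**Remark.** The proof carries over to any LP-type problem or violator space of combinatorial dimension at most $\delta$, since a basis is then a witness set [BG11, Lemma 3.8]. A basis may now have fewer than two elements, so we add $1$ to $\Phi$ while the algorithm runs, to pay for the last iteration. The bound becomes $2\delta\log m+2$, which is still below $6\delta\ln m$ for $\delta\ge1$ and $m\ge2$.

## 3. A Modified Algorithm and the Nonseparable Case

**Sampling without the If-Condition**

Brise and Gärtner [BG11] simplified Clarkson's algorithm by deleting the if-condition and taking $r=2\delta^2$. Their $O(\delta\ln m)$ bound required a separate analysis. They let the process run forever, prove versions of steps 1 and 2 in expectation, deduce a tail bound, and sum it in two ranges. Our estimate for a doubling step never used the if-condition, so one proof serves both algorithms.

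**Corollary 3.1.** If OptMargin is run with $r=2\delta^2$ and always doubles the weights of the violators, then $\mathrm{Exp}(T)<5.2\,\delta\ln m$.

**Proof.** The second case in the proof of (1) no longer occurs. In the other two, $\Phi$ decreases by at least $1-\delta\log(1+v)\ge1-\delta v/\ln2$. By (2), the mean of this is at least $1-1/(2\ln2)$. The same summation gives $\mathrm{Exp}(T)\le\delta\ln m/(\ln2-1/2)$. □

**Composed Examples**

For data with outliers, [BDW, Section 2] reformulates the soft margin problem with parameter $1/k$ as (P1) for *composed examples*, the averages of $k$ distinct examples with a common label. There are at most $m^k$ of these. Whenever they are separable, Theorem 2.1 shows that OptMargin applied to them takes at most $2k(n+1)\log m$ iterations on average.

This counts iterations only. To make each iteration cheap, [BDW, Section 3] proposes a different algorithm whose analysis depends on an unproved hypothesis, and we make no claim about that hypothesis. For proved running time bounds in the soft margin case, see [BDTW08].
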